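# Directed Densest Subgraph Is Harder than Undirected: Lower Bounds on Passes, Communication and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed densest subgraph problem asks for vertex sets $S,T$ that maximize $|E(S,T)|/\sqrt{|S||T|}$. Once the optimal ratio $|S|/|T|$ is known, the problem reduces to maximum flow, as the undirected one does. For constant accuracy, recent work has brought its streaming and parallel complexity down to that of the undirected problem.

We show that at high accuracy the two problems differ, because the ratio is hard to find. On simple unweighted graphs, a $p$-pass $(1+\varepsilon)$-approximation needs $\Omega(\min\{n^2,n/\sqrt\varepsilon\}/p)$ bits of memory, even on randomized streams. The exact problem has two-party communication complexity $\Theta(n^2)$, against $\tilde O(n^{3/2})$ for undirected graphs.

The separation extends to running time when weights are allowed. With polynomially bounded edge weights, the exact problem needs $m^{6/5-o(1)}$ time under the Orthogonal Vectors hypothesis, while the undirected problem takes $m^{1+o(1)}$ time. With vertex and edge weights given in binary, it is NP-hard. In that case the factor $\varepsilon^{-1/2}$ paid for guessing the ratio is optimal, unless CNF-SAT can be solved exponentially faster than by exhaustive search.

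## 1 Introduction

Kannan and Vinay [KV99] defined the density of a pair $(S,T)$ of vertex sets in a directed graph as $|E(S,T)|/\sqrt{|S||T|}$. Maximizing it is the directed counterpart of the densest subgraph problem. The undirected problem reduces to $O(\log n)$ maximum flows [Gol84]. It can therefore be solved exactly in $m^{1+o(1)}$ time [CKL+22], or with $\tilde O(n^{3/2})$ bits of communication when two players share the edges [GJ25].

The same bounds hold for the directed problem if the ratio $c_{\rm OPT}=|S^*|/|T^*|$ of an optimal pair is given. Without it, exact algorithms solve a linear program or a flow problem for each of $O(n^2)$ candidate ratios [Cha00, KS09]. Pruning rules discard most candidates in practice [MFC+20, MFC+22], but give no better worst-case bound. Approximation schemes try a geometric sequence of ratios. Mitrović and Pan [MP24] remark that no way of learning the ratio is known short of solving the problem.

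For constant accuracy, guessing the ratio is cheap, and the gap between directed and undirected graphs has steadily narrowed. The first streaming algorithms for directed graphs used $O(\log n)$ passes [BKV12] or $\tilde O(n^{3/2})$ memory [EHW16]. A single pass with $\tilde O(n)$ memory was then shown to give a $(2+\varepsilon)$-approximation on randomized streams [MP24]. On arbitrary streams it gives an $O(\log n)$-approximation [MPQR25], and even a $(1+\varepsilon)$-approximation [MP26]. The last work also matches the undirected bounds for near-linear memory MPC.

Little is known in the other direction. The best multi-pass memory lower bound we are aware of is $\Omega(n/p)$ [BKV12], which does not restrict semi-streaming algorithms. We know of no superlinear time lower bound. This leaves a basic question open: *can the ratio be found cheaply, so that the directed problem is as easy as the undirected one?*

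### 1.1 Our contributions

We answer this question negatively. Our main result is unconditional.

**Result 1** (Theorems 4.2 and 4.3 summarized). *On simple unweighted $n$-vertex directed graphs, a $(1+\varepsilon)$-approximation requires $\Omega(\min\{n^2,n/\sqrt\varepsilon\})$ bits of two-party communication. A $p$-pass streaming algorithm requires $\Omega(\min\{n^2,n/\sqrt\varepsilon\}/p)$ bits of memory, even on randomized streams.*

Exact semi-streaming algorithms thus need $\tilde\Omega(n)$ passes. For comparison, the bound proved in [AGL+24] for the related degeneracy problem is $\tilde\Omega(n^{1/3})$ passes, on adversarial streams. Since $\tilde O(n^{3/2})$ bits suffice once $c_{\rm OPT}$ is known, computing this one number is as expensive as sending the whole graph.

**Result 2** (Theorems 5.4 and 5.5 summarized). *Consider the exact problem with polynomially bounded integer edge weights, and let $\delta>0$ be a small constant.*

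- *An $O(m^{6/5-\delta})$-time algorithm refutes the Orthogonal Vectors hypothesis.*
- *An $O(m^{3/2-\delta})$-time algorithm yields truly subcubic triangle detection.*
- *Unconditionally, $\Omega(n^2/\log n)$ CONGEST rounds are needed, even at constant diameter.*

Truly subcubic triangle detection is known only through fast matrix multiplication. The CONGEST bound is within a logarithmic factor of collecting the entire graph. Such bounds were known for NP-hard problems and for a few detection problems in P [CKP17].

**Result 3** (Theorem 6.1 rephrased). *With vertex and edge weights in binary, the directed problem is NP-hard. It has a $(1+\varepsilon)$-approximation in time $\varepsilon^{-1/2}\cdot\mathrm{poly}$, and the exponent $1/2$ is optimal under the CNF-SAT hypothesis.*

The undirected problem with the same weights is solvable in polynomial time [Gol84].

**Approach and earlier ideas.** Each proof builds a graph in which many pairs, with different ratios, are tied for the optimum. Small perturbations then hide a separate test at each pair. The passage from communication bounds to random order follows the random-partition approach of Chakrabarti, Cormode and McGregor [CCM08]. Section 6 uses geometrically decreasing weights to create exponentially many candidate optima. That idea appears in work on parametric cuts [Car83, ALM22] and on multiplicative programming [Mat96].

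## 2 Preliminaries

**Notation.** All graphs we construct are bipartite, with edges directed from left to right. We identify a pair $(S,T)$ of left and right vertices with the set $X=S\cup T$. We write $s(X)=|S|$ and $t(X)=|T|$, and let $w(X)=w(S,T)$ be the total weight of the edges inside $X$. A set is *two-sided* if $S$ and $T$ are both nonempty.

**Directed densest subgraph.** The density of a two-sided set is $\rho(X)=w(X)/\sqrt{s(X)t(X)}$, and $\rho^*$ is the maximum density. The *slack* of a set is
$$\Delta(X)=\sqrt{s(X)t(X)}-w(X).$$
Thus $\rho^*>1$ exactly when some set has negative slack. A $(1+\varepsilon)$-approximation may output either a set of density at least $\rho^*/(1+\varepsilon)$, or an estimate of $\rho^*$ within a factor $1+\varepsilon$. Our lower bounds cover both.

Merging two sets with different ratios creates slack.

**Lemma 2.1.** *For $s,t,s',t'\in[0,a]$,*
$$\sqrt{(s+s')(t+t')}-\sqrt{st}-\sqrt{s't'}\ \ge\ \frac{(st'-s't)^2}{16a^3}\ \ge\ 0.$$

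*Proof.* We have $(s+s')(t+t')-(\sqrt{st}+\sqrt{s't'})^2=(\sqrt{st'}-\sqrt{s't})^2\ge(st'-s't)^2/(4a^2)$. Divide by $\sqrt{(s+s')(t+t')}+\sqrt{st}+\sqrt{s't'}\le4a$. ∎

**Guessing the ratio.** For $z>0$ and $t>0$, let
$$\psi_z(s,t)=\frac{s/z+zt}{2}-\sqrt{st}=\frac{(\sqrt s-z\sqrt t)^2}{2z},\qquad\text{so that}\qquad 0\le\psi_z(s,t)\le\frac{(s-z^2t)^2}{2z^3t}.\tag{1}$$
For a fixed guess $c=z^2$, one can maximize $2w(X)/(s(X)/z+zt(X))$ by binary search and minimum cuts. This objective never exceeds $\rho(X)$. At an optimal set it equals $\rho^*/\cosh(\ln(z/\sqrt{c_{\rm OPT}}))$. Guesses spaced by a factor $e^{\sqrt\varepsilon}$ therefore give a $(1+\varepsilon)$-approximation. This is standard; compare [MFC+22].

**Streaming.** A stream is *randomized* if the edges arrive in a uniformly random order, which is the same in every pass. An algorithm must succeed on every graph with probability at least $2/3$, over its coins and the order.

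**Unique disjointness.** Alice and Bob hold $k$-element subsets of $[4k]$ that share at most one element. Deciding whether the subsets intersect takes $\Omega(k)$ bits, even with public coins and error $0.4$ [Raz92].

**Hypotheses.** The *CNF-SAT hypothesis* says that for no $\delta>0$ can satisfiability of CNF formulas, with $v$ variables and clauses of unbounded width, be decided in $2^{(1-\delta)v}\cdot\mathrm{poly}$ time. It implies the *Orthogonal Vectors (OV) hypothesis* [Wil05]: for no $\delta>0$ can one decide in $K^{2-\delta}\mathrm{poly}(d)$ time whether two sets of $K$ vectors in $\{0,1\}^d$ contain an orthogonal pair. We assume nothing about bounded-width formulas. Nor do we use the 3SUM and APSP hypotheses, which were refuted in [AV26].

## 3 The Base Construction

The *flat graph* $F_\sigma$ has vertex set $[\sigma]$ on each side. Its edge $(i,j)$ has weight $u_iu_j$, where $u_i=\sqrt i-\sqrt{i-1}$. We call $([s],[t])$ a *prefix pair*.

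**Lemma 3.1.** *In $F_\sigma$, every prefix pair has slack $0$, and every other two-sided set has slack at least $1/(4\sigma^{3/2})$.*

*Proof.* Write $u(S)=\sum_{i\in S}u_i$. Then $w(S,T)=u(S)u(T)$ and $u([s])=\sqrt s$. Moreover, $u_i-u_{i+1}\ge1/(4\sigma^{3/2})$ for $i<\sigma$. So if $S$ is not a prefix, then $u(S)\le\sqrt{|S|}-1/(4\sigma^{3/2})$, while always $u(T)\le\sqrt{|T|}$. The case of $T$ is symmetric. ∎

Hence $F_\sigma$ has $\sigma^2$ optimal pairs. To obtain an unweighted graph, we need a version with bounded integer weights that tolerates a perturbation at every prefix pair. Let $C=2000$ and
$$\phi(x)=\begin{cases}(3x-x^2)/2,&0\le x\le1,\\ \sqrt x,&1\le x\le2.\end{cases}$$
Then $\phi(x)\le\sqrt x$. The derivative $\phi'$ is continuous with values in $[1/\sqrt8,\,3/2]$, and $\phi''\le-1/12$ on both pieces.

**Lemma 3.2.** *Let $W:\{0,\dots,2q\}^2\to\mathbb Z$ vanish when either argument is $0$, and suppose $|W(s,t)-Cq^2\phi(s/q)\phi(t/q)|\le3$ everywhere. Define edge weights on $[2q]\times[2q]$ by*
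$$w(i,j)=W(i,j)-W(i-1,j)-W(i,j-1)+W(i-1,j-1).\tag{2}$$
*Then $C/10\le w(i,j)\le3C$ and $w([s],[t])=W(s,t)$. Every two-sided set that is not a prefix pair has density at most $Cq$.*

*Proof.* In this proof let $u_i=\phi(i/q)-\phi((i-1)/q)$. Then $|w(i,j)-Cq^2u_iu_j|\le12$ and $q^2u_iu_j\in[1/8,9/4]$, which gives the bounds on the weights. The sum $w([s],[t])$ telescopes.

Suppose $(S,T)$ has sizes $s,t\ge1$ and is not a prefix pair. If $\min\{s,t\}\le q/25$, its density is at most $3C\sqrt{st}\le3\sqrt2\,Cq/5<Cq$. So assume $s,t>q/25$.

Let $\mathrm{inv}(S)$ count the pairs $i<i'$ with $i\notin S$ and $i'\in S$. By symmetry, assume $I=\mathrm{inv}(S)\ge\mathrm{inv}(T)$, so that $I\ge1$. We can turn $S$ into $[s]$ by $I$ moves, each shifting one element one step to the left. Each move raises $u(S)$ by at least $1/(12q^2)$. Therefore
$$Cq^2u(S)u(T)\le Cq^2\Big(\sqrt{s/q}-\frac{I}{12q^2}\Big)\sqrt{t/q}\le Cq\sqrt{st}-\frac{CI}{60}.$$

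It remains to bound the effect of the perturbation. Suppose $S$ is obtained from $[\max S]$ by deleting $g$ maximal intervals. Then $I\ge g(g+1)/2$, and the indicator of $S$ is a signed sum of at most $2g+1\le\sqrt{8I+1}\le3\sqrt I$ prefix indicators. The same bound holds for $T$. On each prefix pair, the bilinear form $w(S,T)-Cq^2u(S)u(T)$ has absolute value at most $3$. On $(S,T)$ it is therefore at most $27I<CI/60$. ∎

Bounded weights can be removed without changing the optimum.

**Lemma 3.3.** *Replace every vertex by $B$ copies, and every edge $(i,j)$ by a simple $w(i,j)$-regular bipartite graph between the copies of $i$ and those of $j$. The resulting unweighted graph has the same $\rho^*$.*

*Proof.* Taking all copies of a set preserves its density. Conversely, let $X$ contain $\alpha_i$ copies of left vertex $i$ and $\beta_j$ copies of right vertex $j$. Put $S_k=\{i:\alpha_i\ge k\}$ and $T_k=\{j:\beta_j\ge k\}$. The number of edges in $X$ is at most
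$$\sum_{i,j}w(i,j)\min\{\alpha_i,\beta_j\}=\sum_{k=1}^Bw(S_k,T_k)\le\rho^*\sum_{k=1}^B\sqrt{|S_k||T_k|}\le\rho^*\sqrt{s(X)t(X)},$$
where the last step is Cauchy–Schwarz. ∎

## 4 Quadratic Lower Bounds for Communication and Streaming

### 4.1 A Two-party Lower Bound

Fix an even $q$, an integer $h\ge1$, and $B=3C+4$. A *coordinate* consists of an index in $[h]$ and a point $(s,t)$ with $s,t$ odd and $q<s,t<2q$. There are $N=hq^2/4$ coordinates.

For $x,y\in\{0,1\}^N$, the graph $G(x,y)$ is a disjoint union of $h$ graphs, one per index. For each index, start from $W^0(s,t)=\lfloor Cq^2\phi(s/q)\phi(t/q)\rfloor$. At the point of each coordinate $e$ with this index, add $2(x_e+y_e-1)$. Then apply Lemmas 3.2 and 3.3. The graph has $4qBh$ vertices.

**Lemma 4.1.** *If $x$ and $y$ are disjoint, then $\rho^*\le Cq$. Otherwise $\rho^*\ge Cq+1/(2q)$. Moreover, $G(x,y)$ can be chosen so that its edges split into a fixed public set and, for each coordinate $e$, exactly $4B$ edges determined by $x_e$ and exactly $4B$ edges determined by $y_e$.*

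*Proof.* If $x$ and $y$ are disjoint, then $W(s,t)\le Cq\sqrt{st}$ everywhere. By Lemma 3.2, each of the $h$ graphs has maximum density at most $Cq$. By Lemma 2.1, so does their union. If $x_e=y_e=1$, the prefix pair at $e$ has weight at least $Cq\sqrt{st}+1$, and $\sqrt{st}\le2q$.

For the last claim, let $w^0$ be the weights given by $W^0$. By (2), coordinate $e$ affects only the four cells $\{s,s+1\}\times\{t,t+1\}$, and these blocks are disjoint. The two diagonal cells have weight $(w^0-2)+2x_e+2y_e$. The other two have weight $(w^0-2)+2(1-x_e)+2(1-y_e)$.

Split each $K_{B,B}$ into $B$ perfect matchings. Reserve two for the term in $x_e$ and two for the term in $y_e$, and take the public edges from the remaining $3C$. Each bit then places two matchings in each of two cells. ∎

Given $n$ and $\varepsilon$, let $q$ be the largest even integer with $4qB\le n$ and $8Cq^2\varepsilon\le1$. Put $h=\lfloor n/(4qB)\rfloor$, and add isolated vertices to reach $n$. Then
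$$N=\Theta(nq)=\Theta(\min\{n^2,n/\sqrt\varepsilon\}).$$
Throughout this section, $n$ is large and $0\le\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0>0$. In particular, $q$ exceeds any constant we need.

**Theorem 4.2.** *Two players who each hold part of the edges of a simple unweighted directed graph need $\Omega(\min\{n^2,n/\sqrt\varepsilon\})$ bits to compute a $(1+\varepsilon)$-approximation with probability $2/3$.*

*Proof.* Encode an instance of unique disjointness as $G(x,y)$. Since $(1+\varepsilon)^2<1+1/(2Cq^2)$, an estimate distinguishes the two cases of Lemma 4.1. If the output is a set, the players test whether its density exceeds $Cq$ with $O(n)$ further bits. The protocol thus uses $\Omega(nq)-O(n)=\Omega(nq)$ bits. ∎

### 4.2 Extension to Randomized Streams

In a randomized stream, the two players' edges are interleaved. However, each bit controls only a constant number of edges. A constant fraction of the coordinates therefore share the same coarse arrival pattern, and we place the hard instance on those coordinates.

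**Theorem 4.3.** *Every $p$-pass $(1+\varepsilon)$-approximation algorithm for randomized streams of simple unweighted directed graphs uses $\Omega(\min\{n^2,n/\sqrt\varepsilon\}/p)$ bits of memory.*

*Proof.* Let $P=1000B^2$, $J=P^{8B}$, $N'=\lfloor N/(2J)\rfloor$ and $k=\lfloor N'/20\rfloor$. Note that $P$ and $J$ are constants. Let $\mathcal D_0^\ell$ be the distribution of $\ell$ independent bit pairs, each uniform in $\{10,01,00\}$. Let $\mathcal D_1^\ell$ be the same distribution with one uniformly random pair overwritten by $11$.

We turn an algorithm with memory $M$ into a protocol for unique disjointness on $[4k]$. Let $b\in\{0,1\}$ be the size of the intersection. All random choices below are public.

**Protocol description.**

1. Sample the numbers $(n_{10},n_{01},n_{00})$ of pairs of each kind under $\mathcal D_0^{N'}$. Pad the input with $n_{10}-k$, $n_{01}-k$ and $n_{00}-2k$ pairs of these kinds, and permute the $N'$ pairs uniformly. Abort if a padding count is negative.
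2. Create one *slot* for each public edge of Lemma 4.1. For each coordinate, create $4B$ slots for Alice and $4B$ for Bob. Give every slot an independent uniform arrival time in $[0,1]$, and cut $[0,1]$ into $P$ equal *periods*. The *type* of a coordinate lists the periods of its $8B$ slots. Abort if one of the $J$ types has fewer than $N'$ coordinates.
3. Let $\tau$ be the type of a uniformly random coordinate. Place the pairs from Step 1 on $N'$ uniformly random coordinates of type $\tau$. Fill every other coordinate with an independent public pair, uniform in $\{10,01,00\}$.
4. Abort if $\tau$ puts a slot of Alice and a slot of Bob in the same period. Otherwise run the algorithm on $G(x,y)$ in order of arrival time. Alice processes the periods in which $\tau$ has her slots, and Bob processes the others. Decide as in Theorem 4.2.

**Protocol analysis.** Each player knows all the edges in the periods they process. The memory state changes hands at most $pP$ times, so the cost is $pPM+O(n)$.

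Steps 1 and 2 abort with probability $o(1)$, by Chebyshev's inequality. Since $\tau$ is uniform among the types, Step 4 aborts with probability at most $(4B)^2/P<0.02$.

Next, the output of Step 1 is within total variation distance $o(1)$ of $\mathcal D_b^{N'}$. For $b=0$ this is immediate. For $b=1$, the output is a uniform arrangement of one pair $11$ and other pairs with counts $(n_{10}-1,n_{01}-1,n_{00}+1)$. The probability of counts $(i,j,l)$, divided by their probability under $\mathcal D_1^{N'}$, is $N'l/(3(i+1)(j+1))$. This quotient tends to $1$ in probability.

Now fix arrival times that pass Step 2, and suppose the pairs of Step 1 have law exactly $\mathcal D_b^{N'}$. Step 3 picks each type with probability proportional to its number of coordinates. So if $b=1$, the pair $11$ lands on a uniformly random one of all $N$ coordinates. In both cases $(x,y)$ has law $\mathcal D_b^N$, whatever the times are.

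Up to distance $o(1)$, the graph is therefore independent of the arrival times, and its edges arrive in uniformly random order. The protocol errs with probability at most $1/3+0.02+o(1)<0.4$. It follows that $pPM+O(n)=\Omega(k)=\Omega(nq)$. ∎

## 5 Lower Bounds for Edge-weighted Graphs

We now join many graphs with tied optima by very light edges. By Lemma 2.1, a dense set must use the same ratio in all of them. The ratio then selects one of many instances encoded in the same graph.

### 5.1 Clocks

A *clock with margin $\kappa$* is a bipartite graph with two distinguished vertices, a left *head* and a right *head*, and a list of sets $X_k$ called *states*. Every state contains both heads. We require two properties.

- **(a)** For any *readings* $y_k\in[0,\kappa]$, there are positive edge weights under which $\Delta(X_k)=y_k$ for all $k$, and every other two-sided set has slack at least $\kappa$.
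- **(b)** For the sizes $(s,t)$ and $(s',t')$ of any two different states, the left side of Lemma 2.1 is at least $\kappa$.

**Lemma 5.1 (dense clock).** *For $K\le\sigma^2/2$, there is a clock with $K$ states, $2\sigma$ vertices, $\sigma^2$ edges and margin $\kappa=1/(100\sigma^4)$.*

*Proof.* At least half of the pairs $(s,t)\in[\sigma]^2$ are coprime. Take $K$ of the corresponding prefix pairs of $F_\sigma$ as states, and the two vertices numbered $1$ as heads. Property (b) follows from Lemma 2.1, since $|st'-s't|\ge1$.

For (a), set $W(s,t)=\sqrt{st}-y_k$ at state $k$, and $W(s,t)=\sqrt{st}-\kappa$ at the other points of $[\sigma]^2$. Let $W$ vanish on the axes, and define the weights by (2). Each weight of $F_\sigma$ is at least $1/(4\sigma)$ and changes by at most $2\kappa$. By Lemma 3.1, a two-sided set that is not a prefix pair has slack at least $1/(4\sigma^{3/2})-2\kappa\sigma^2\ge\kappa$. ∎

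The next clock has a much larger margin for the same number of edges.

**Lemma 5.2 (sparse clock).** *There is a small constant $\eta>0$ such that the following holds for every $K$. For some $a=\Theta(K)$ with $K\le\eta a$, there is a clock with $O(K)$ vertices and edges and margin $\kappa=1/(100a)$. Its states $k=0,\dots,K$ have sizes $(a+k,\,a+K-k)$.*

*Proof.* Let $a$ be a perfect square. A constant power of the Margulis–Gabber–Galil expander gives a symmetric doubly stochastic $a\times a$ matrix $H$ with $O(a)$ nonzero entries, whose nontrivial eigenvalues are at most $\eta$ in absolute value [HLW06, Section 8]. By the expander mixing lemma, sets of sizes $\alpha a$ and $\beta a$ satisfy
$$H(S,T)\le a\Big(\alpha\beta+\eta\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\Big).\tag{3}$$

**Construction.** For $x\in[0,K]$, define
$$g(x)=\sqrt{(a+x)(a+K-x)},\qquad\lambda(x)=\frac12\sqrt{\frac{a+K-x}{a+x}},\qquad\mu(x)=\frac12\sqrt{\frac{a+x}{a+K-x}}.$$
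Then $g'=\lambda-\mu$, $\lambda'\le-1/(5a)$ and $\mu'\ge1/(5a)$.

The *core* has $a$ vertices on each side and weight matrix $\omega H$. The heads are two core vertices. Attach left pendants $l_1,\dots,l_K$ and right pendants $r_1,\dots,r_K$ to distinct core vertices. The edges of $l_k$ and $r_k$ have weights
$$A_k=\int_{k-1}^k\lambda+y_{k-1}-y_k\qquad\text{and}\qquad B_k=\int_{k-1}^k\mu.$$
These edges form a matching with weights in $[0.49,0.51]$. Choose $\omega$ so that $\omega a=g(0)-y_0-\sum_kB_k$. Then $|\omega-1|\le\eta$. State $k$ consists of the core, $l_1,\dots,l_k$ and $r_{k+1},\dots,r_K$. Two different states have $|st'-s't|\ge2a$ and sizes at most $2a$, so Lemma 2.1 gives (b).

**Sets containing the core.** The $A_k$ decrease and the $B_k$ increase, in steps of at least $\kappa$. Suppose the left pendants of $X$ are not a prefix, or its right pendants are not a suffix. Replacing them by a prefix and a suffix of the same sizes lowers the slack by at least $\kappa$.

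It thus suffices to consider $X$ with pendants $l_1,\dots,l_i$ and $r_{j+1},\dots,r_K$. Its weight is $g(j)+\int_j^i\lambda-y_i$. Hence
$$\Delta(X)=y_i+\int_j^i\frac{\sqrt{a+K-j}-\sqrt{a+K-x}}{2\sqrt{a+x}}\,dx\ \ge\ y_i+\frac{(i-j)^2}{16a}.$$
The slack equals $y_i$ when $i=j$, and is at least $\kappa$ otherwise.

**Other two-sided sets.** Let $X$ contain fractions $\alpha$ and $\beta$ of the two sides of the core, and put $\theta=2-\alpha-\beta\ge1/a$. If $\alpha\beta\le0.16$, then by (3) the core edges of $X$ weigh at most $0.42\sqrt{st}$. Its pendant edges weigh at most $0.51\min\{s,t\}$. So $\Delta(X)\ge0.07$.

Otherwise, let $X'$ be the union of $X$ and the core. Suppose $X$ has $ea$ left and $fa$ right pendants, where $e,f\le\eta$. By (3),
$$\frac{\Delta(X)-\Delta(X')}{a}\ \ge\ \sqrt{(\alpha+e)(\beta+f)}-\sqrt{(1+e)(1+f)}+\omega\Big(1-\alpha\beta-\frac{\eta\theta}{2}\Big).$$
The function $\sqrt{xy}$ has bounded second derivatives on $[0.16,2]^2$, and $1-\alpha\beta\le\theta$. So the right side is at least $\sqrt{\alpha\beta}\,(1-\sqrt{\alpha\beta})-O(\eta\theta)$. Since $\sqrt{\alpha\beta}>0.4$ and $1-\sqrt{\alpha\beta}\ge\theta/2$, this is at least $\theta/10$. We have already shown $\Delta(X')\ge0$, so $\Delta(X)\ge1/10$. ∎

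Our reductions use disjoint *pieces* of two kinds. A *clock piece* $P$ is a copy of one fixed clock, with its own readings $y_{P,k}$. A *flat piece* $P$ is a copy of $F_\sigma$ whose heads are the vertices numbered $1$. The edge between its heads is lowered by some $r_P\in[0,1)$, and we put $y_{P,k}=r_P$ for all $k$.

A *link* is an edge from the left head of one piece to the right head of another. For a set $U$ of pieces, $\mathrm{link}(U)$ is the total weight of the links inside $U$.

**Lemma 5.3.** *Let the graph have $n$ vertices and total link weight $\Gamma\le\min\{\kappa,1/(2\sqrt n)\}$. If it has flat pieces, assume also $\Gamma\le1/(4\sigma^{3/2})$. If $\rho^*>1$, then there are a state $k$ and a set $U$ of pieces with $\mathrm{link}(U)>\sum_{P\in U}y_{P,k}$.*

*Proof.* Let $X$ be an inclusion-minimal set of negative slack, and let $U$ be the set of pieces it meets. Suppose $X$ meets some piece on one side only. Deleting a vertex of that piece lowers $\sqrt{st}$ by at least $1/(2\sqrt n)$ and lowers $w$ by at most $\Gamma$, contradicting minimality. So every $X\cap P$ with $P\in U$ is two-sided.

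By Lemma 2.1,
$$0>\Delta(X)\ge\sum_{P\in U}\Delta(X\cap P)-\mathrm{link}(U),$$
and every term of the sum is nonnegative. Each term is thus less than $\Gamma$. By (a) and Lemma 3.1, $X\cap P$ is a state in each clock piece and a prefix pair in each flat piece. If two clocks were in different states, merging those two first would add $\kappa\ge\Gamma$ to the right side, by (b). Hence all clocks are in one state $k$, and $\Delta(X\cap P)=y_{P,k}$ for every $P\in U$. ∎

In each reduction below, either all slacks are nonnegative or some slack is at most $-1/\mathrm{poly}(n)$. Both alternatives survive rounding the weights down to $O(\log n)$ bits, which takes polylogarithmic time per edge. After scaling, the weights are polynomially bounded integers.

### 5.2 Triangle Detection and the CONGEST Model

In the CONGEST model, the vertices are processors. In each round, $O(\log n)$ bits may cross each edge in each direction.

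**Theorem 5.4.** *Consider the exact problem with polynomially bounded integer edge weights.*

1. *Triangle detection on $\nu$ vertices reduces in $\tilde O(\nu^2)$ time to one instance with $O(\nu^2)$ edges.*
2. *Every randomized CONGEST algorithm needs $\Omega(n^2/\log n)$ rounds, even on networks of constant diameter.*

*Proof.* Let $\gamma$ be an inverse polynomial small enough for Lemma 5.3 to apply and for all readings to be at most $\kappa$.

(1) For each vertex $v$, take a dense clock with $\nu$ states, indexed by the vertices, and $O(\nu)$ edges. Set $y_{v,k}=0$ if $v$ is adjacent to $k$, and $y_{v,k}=\gamma\nu$ otherwise. Add a link of weight $\gamma$ for each edge.

If $k,u,v$ form a triangle, then state $k$ in clocks $u$ and $v$ gives a set of slack $-\gamma$. If there is no triangle, then for any $k$, each link touches a clock with reading $\gamma\nu$. That reading covers all links of the clock, so $\rho^*\le1$ by Lemma 5.3.

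(2) Alice and Bob each hold a dense clock with $n/2$ vertices and $\Theta(n^2)$ states. Each sets reading $0$ at the states in their own set, and $\gamma$ elsewhere. One link of weight $\gamma$ joins the two clocks. As above, $\rho^*>1$ exactly when the sets intersect.

The players simulate a round with $O(\log n)$ bits, since only the link crosses between them. They can evaluate the density of an output set with $O(\log n)$ more bits. The claim follows from the disjointness bound. ∎

### 5.3 Ruling Out Almost-linear Time

A clock with $K$ states has $\Omega(K)$ edges in our constructions, so we cannot afford one for every vector. We use clocks only for the coordinates. A vector is represented by a much smaller flat piece, which can match most ratios closely enough.

**Theorem 5.5.** *Under the OV hypothesis, for no $\delta>0$ can the exact problem with polynomially bounded integer edge weights be solved in $O(m^{6/5-\delta})$ time.*

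*Proof.* Let $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ be sets of nonzero vectors, with $|\mathcal A|=K$ and $|\mathcal B|\le N=\lceil K^{1/5}\rceil$. We may assume $d\le K^{1/10}$, since otherwise brute force takes $\mathrm{poly}(d)$ time. Use the sparse clock with $2K+1$ states, so that $a=\Theta(K)$ and $\kappa=\Theta(1/K)$. Let $\sigma=\lceil C_2(NKd)^{1/3}\rceil$ for a constant $C_2$ chosen below, and let $Q=\lfloor\sigma/2\rfloor$. Note that $\sigma^2=o(K)$.

**Choosing the states.** The ratios $c_k=s(X_k)/t(X_k)$ lie within $\eta$ of $1$ and are at least $1/(2a)$ apart. By Dirichlet's approximation theorem, each $k$ has integers $s'_k\in[\sigma]$ and $t'_k\in[Q]$ with $|s'_k-c_kt'_k|\le1/Q$. Call $k$ *good* if $t'_k>\theta Q$, where $\theta$ is a small constant.

A given denominator $t$ allows at most $2t$ numerators, and each fraction serves at most $4a/(tQ)+1$ states. So at most $8\theta a+2\theta^2Q^2\le K$ states are not good. By (1), every good state satisfies
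$$\psi_{\sqrt{c_k}}(s'_k,t'_k)\le C_1/\sigma^3\tag{4}$$
for an absolute constant $C_1$. Label $K$ good states by the vectors of $\mathcal A$, and all other states by the all-ones vector.

**Reduction description.** Let $\gamma=4C_1/\sigma^3$. For each coordinate $j\in[d]$, take a clock. Its reading at a state is $\gamma N$ if the label has a $1$ in coordinate $j$, and $0$ otherwise.

For each $b\in\mathcal B$, take a flat piece with $r_b=\gamma(|b|-1/2)$, where $|b|$ is the number of ones in $b$. Link it, with weight $\gamma$, to the clock of each coordinate in its support.

For large $C_2$ we have $\Gamma\le\gamma Nd\le\kappa$. The graph has $O(dK+N\sigma^2)=O(dK)$ vertices and edges. The other two conditions of Lemma 5.3 hold because $\Gamma=O(1/K)$.

**Reduction analysis.** Suppose $b$ is orthogonal to the label of state $k$, which is then good. Let $X$ consist of state $k$ in the clocks of the support of $b$, together with the prefix pair $([s'_k],[t'_k])$ in the piece of $b$. Put $z=\sqrt{c_k}$, and bound $\sqrt{s(X)t(X)}$ by $(s(X)/z+zt(X))/2$, which is additive over pieces. By (4),
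$$\Delta(X)\le\psi_z(s'_k,t'_k)+r_b-\gamma|b|\le-\gamma/4.$$

Suppose instead that there is no orthogonal pair, and fix any $k$ and $U$. A flat piece $b\in U$, together with its links, contributes at most $\gamma/2$ to $\mathrm{link}(U)-\sum_{P\in U}y_{P,k}$. The contribution is positive only if $U$ contains all clocks in the support of $b$. In that case one of those clocks has reading $\gamma N$, which outweighs all flat pieces together. By Lemma 5.3, $\rho^*\le1$.

Finally, an instance with two sets of $K$ vectors splits into $O(K^{4/5})$ instances of this form. For $\delta<1/5$, an $O(m^{6/5-\delta})$-time algorithm solves them all in $\tilde O(K^{2-\delta})\cdot\mathrm{poly}(d)$ time. ∎

## 6 Lower Bounds for Vertex-weighted Graphs

In this section, vertices have positive weights, and $s(X)$ and $t(X)$ denote the total weights of the two sides of $X$. The guessing procedure of Section 2 gives a $(1+\varepsilon)$-approximation in time $\varepsilon^{-1/2}$ times a polynomial in the input length.

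**Theorem 6.1.** *For every constant $\gamma>0$, a CNF formula with $v$ variables and $M$ clauses can be mapped in polynomial time to a graph with rational vertex and edge weights such that:*

- *if the formula is unsatisfiable, then $\rho^*\le1$;*
- *if it is satisfiable, then $\rho^*\ge1+2^{-(2+\gamma)v}/\mathrm{poly}(v,M)$.*

*Hence the exact problem is NP-hard. Under the CNF-SAT hypothesis, no $(1+\varepsilon)$-approximation runs in time $\varepsilon^{-1/2+\delta}\cdot\mathrm{poly}$ for a constant $\delta>0$.*

The ratio will encode an assignment, digit by digit. Auxiliary vertices cancel the Taylor expansion of $\sqrt{st}$, so that all assignments are tied until the clauses are taken into account.

### 6.1 Construction

**Parameters.** Fix a large constant $D\ge3$, then a constant $A$ that is large in terms of $D$, and then a large constant $r$. In this section, $O(\cdot)$ hides factors that depend on $D$ only. Put $R=2^r-1$, $L=\lceil v/r\rceil$ and $Z=(AR)^L$. Let $\omega$ be the largest power of two not exceeding $Z^{-2/(D-1)}/(AMRL)$, and set
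$$a_j=\omega(AR)^{-j}\quad(j\in[L]),\qquad\zeta=\frac{a_L^2}{AM(RL)^2}.$$
These choices give $\omega^{D+1}\le\zeta/A$.

**Digits.** There are two *anchors*, one on each side, of weight close to $1$. Level $j\in[L]$ has $R$ *rails*. Rail $i$ consists of a left vertex $x_{j,i}$ and a right vertex $y_{j,i}$, each of weight $a_j$. We write $a(u)$ for the weight of a rail vertex $u$, and use the name of a vertex also for its indicator in a set. The rail vertices weigh at most $\omega$ in total. Those in levels after $j$ weigh at most $4a_j/A$.

Level $j$ is *valid*, with digit $d_j\in\{0,\dots,R\}$, if $x_{j,i}=[i\le d_j]$ and $y_{j,i}=[i>d_j]$ for all $i$. The digit assigns values to the $j$-th block of $r$ variables. A rail is *broken* if $x_{j,i}=y_{j,i}$.

**Terms.** A *term* has a *switch* $u$, which is a rail vertex or the constant $1$. It also has literals $\lambda_1,\dots,\lambda_k$ with complements $\bar\lambda_1,\dots,\bar\lambda_k$, a scale $c>0$, and a coefficient $f\in[-c,c]$. Literals and complements are integer affine functions of the rail indicators, with nonnegative coefficients on those indicators. The purpose of a term is to add $f\cdot u\lambda_1\cdots\lambda_k$ to the edge weight. There are two kinds.

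- *Monomial terms.* Take every tuple of between $2$ and $D$ rail vertices, with repetitions allowed, except for pairs within one level. The switch is an entry of smallest weight. The other entries are the literals, each complemented by its rail partner. The scale is $C_D$ times the product of the weights of all entries. The constant $C_D$ and the coefficients are fixed below.
- *Clause terms.* Each clause has a term with switch $1$, scale $\zeta$ and coefficient $-\zeta$. For $j\in[L]$, let $\lambda_j=\sum_d(x_{j,d}+y_{j,d+1}-1)$, summed over the values $d$ of digit $j$ that do not satisfy the clause. Here $x_{j,0}=y_{j,R+1}=1$. The complement is the sum over the other values. On a valid level, the summand equals $[d_j=d]$. So when all levels are valid, $\lambda_1\cdots\lambda_L$ indicates that the clause is false.

**Gates.** A term has $k+1$ *gates*, associated with the affine functions
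$$E_i=(u-1)+\sum_{h<i}(\lambda_h-1)+(\bar\lambda_i-1)\quad(i\le k),\qquad E_{k+1}=(u-1)+\sum_{h\le k}(\lambda_h-1).$$
Call the term *consistent* if each pair $(\lambda_h,\bar\lambda_h)$ equals $(0,1)$ or $(1,0)$. In a consistent term all $E_i\le0$, and exactly $u$ of them vanish. Moreover, $E_{k+1}=0$ exactly when $u\lambda_1\cdots\lambda_k=1$.

Let $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each $E_i$, including the constant. We can take $\Lambda=O(1)$ for monomial terms and $\Lambda=O(RL)$ for clause terms. Put $b=100c\Lambda$. Let $\pi_i=2c$ for $i\le k$, and $\pi_{k+1}=2c+f$.

Gate $i$ consists of a left and a right vertex, each of weight $b$. It has the following edges.

- Its two vertices are joined by an edge of weight $b/2$.
- A rail vertex with coefficient $\ell>0$ in $E_i$ is joined to the opposite gate vertex with weight $4c\ell$.
- Each gate vertex is joined to the opposite anchor with weight $(b/2+\pi_i+4cE_i(0))/2$, where $E_i(0)$ is the constant coefficient.

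In a set containing both anchors, the whole gate contributes edge weight
$$b+\pi_i+4cE_i.\tag{5}$$
Apart from the edge inside the gate, a gate vertex has weighted degree less than $b/3$.

**Coefficients.** Let $B_u$ be the sum of $b$ over the terms with switch $u$. The scales of the monomial terms containing a rail vertex $u$ sum to $O(\omega a(u))$, so $B_u\le a(u)$. Give each anchor weight $1-B_1$, where $B_1$ refers to the constant switch.

Suppose a set contains both anchors and exactly $u$ whole gates of each term. Then its sizes are $1+\sigma$ and $1+\tau$, where
$$\sigma=\sum_ja_jp_j+\sum_uB_u\,u,\qquad\tau=\sum_ja_jq_j+\sum_uB_u\,u,\qquad p_j=\sum_ix_{j,i},\qquad q_j=\sum_iy_{j,i},$$
and $u$ ranges over rail vertices.

Expand $\sqrt{(1+\sigma)(1+\tau)}=1+(\sigma+\tau)/2-(\sigma-\tau)^2/8+\cdots$ to degree $D$, and multiply out in the rail indicators. Each indicator $u$ has coefficient at most $2a(u)$ in $\sigma$ and in $\tau$. So for a suitable $C_D$, depending only on $D$, the coefficient of each tuple is at most its scale in absolute value. We take this coefficient as $f$. Then
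$$\sqrt{(1+\sigma)(1+\tau)}=1+\sum_u\Big(\frac{a(u)}2+B_u\Big)u-\sum_j\frac{a_j^2}{8}(p_j-q_j)^2+\sum_{\text{monomial terms}}f\,u\lambda_1\cdots\lambda_k\ \pm\ \frac\zeta4,\tag{6}$$
since the remainder is $O(\omega^{D+1})=O(\zeta/A)$.

**Remaining edges.** Put $e(x_{j,i})=e(y_{j,R+1-i})=4i-2-2R$. Join each rail vertex $u$ to the opposite anchor with weight
$$\frac{a(u)}2-\frac{a(u)^2e(u)}8-\sum_{\text{terms with switch }u}2c,$$
which is $(1/2\pm O(\omega))a(u)$. Join the two anchors with weight
$$1+\frac\zeta2-\sum_j\frac{a_j^2R^2}{8}-\sum_{\text{clause terms}}(b+2c).$$
All weights are positive. There are $O((2RL)^D)+M$ terms, so the construction takes polynomial time.

### 6.2 Analysis

*Proof of Theorem 6.1.* We determine the minimum slack in four steps.

**Both anchors are needed.** Every vertex other than an anchor has weighted degree at most its own weight. For a gate vertex, the degree is below $5b/6$. For a rail vertex, it is $(1/2+O(\omega))a(u)$. All these vertices together weigh $O(\omega)$.

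If $X$ misses the left anchor, then $w(X)\le s(X)$. If it also misses the right anchor, then $w(X)\le t(X)$, and otherwise $s(X)\le t(X)$. Either way $\Delta(X)\ge0$. By symmetry, we may assume that $X$ contains both anchors.

**Gates follow their inputs.** Now $s,t=1\pm O(\omega)$, so both partial derivatives of $\sqrt{st}$ are $1/2\pm O(\omega)$. Half of a gate raises $\sqrt{st}$ by more than $b/3$ and raises $w$ by less, so it is never useful. A whole gate raises $\sqrt{st}$ by $b\pm O(\omega b)=b\pm O(c/A)$. By (5), it raises $w$ by at least $b+c$ if $E_i\ge0$, and by at most $b-c$ otherwise. So, for given rail indicators, the set $X$ of minimum slack contains exactly the gates with $E_i\ge0$. We consider only such sets.

**The ideal slack.** A consistent term contributes $ub$ to each of $s$ and $t$, and $u(b+2c)+f\,u\lambda_1\cdots\lambda_k$ to $w$. Let $\tilde\Delta$ be the slack obtained by using these values for all terms. If some level is invalid, we replace the product by $0$ in the clause terms. Substituting the edge weights into (6) gives
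$$\tilde\Delta=\sum_j\frac{a_j^2}{8}\,\Pi_j+\zeta\Big(F-\frac12\Big)\pm\frac\zeta4,\qquad\Pi_j=R^2-(p_j-q_j)^2+\sum_{u\text{ in level }j}e(u)\,u.\tag{7}$$
Here $F$ is the number of false clauses if all levels are valid, and $F=0$ otherwise.

Let $I_j$ be the number of one-step moves needed to shift the chosen $x_{j,i}$ to a prefix and the chosen $y_{j,i}$ to a suffix. The last sum in (7) equals $2p_j^2+2q_j^2-2R(p_j+q_j)+4I_j$. Therefore
$$\Pi_j=(p_j+q_j-R)^2+4I_j.$$
This is a nonnegative integer, and it vanishes exactly when level $j$ is valid. After the shifts, $|p_j+q_j-R|$ rails are broken, and each move affects two rails. So level $j$ has at most $\Pi_j$ broken rails.

**The true slack.** If all levels are valid, then all terms are consistent, and $\Delta(X)=\tilde\Delta=\zeta(F-1/2)\pm\zeta/4$.

Suppose some level is invalid. A monomial term can be inconsistent only if one of its literals lies on a broken rail. It then changes $s$, $t$ and $w$, and hence the slack, by $O(c)$.

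Fix a rail of level $j$, and sum the scales of the monomial terms with a literal on it. For pairs, the switch lies in a later level, so they contribute $O(a_j^2/A)$. For longer tuples, the switch lies in level $j$ or later, so they contribute $O(a_j\cdot Ra_j\cdot\omega)=O(a_j^2/A)$. All clause terms together change the slack by $O(M\zeta RL^2)=O(a_L^2/A)$. By (7),
$$\Delta(X)\ge\sum_ja_j^2\,\Pi_j\Big(\frac18-O(1/A)\Big)-O(a_L^2/A)>0.$$

Thus an unsatisfiable formula gives $\rho^*\le1$. A satisfying assignment gives a set of slack at most $-\zeta/4$, and so $\rho^*\ge1+\zeta/8$. We have $\zeta\ge Z^{-2-4/(D-1)}/\mathrm{poly}(v,M)$ and $Z\le AR\cdot2^{(1+(\log_2A)/r)v}$. Taking $D$ and then $r$ large gives the stated gap.

Finally, take $\gamma=2\delta$ and $\varepsilon=\zeta/32$. An algorithm with running time $\varepsilon^{-1/2+\delta}\cdot\mathrm{poly}$ then decides satisfiability in $2^{(1-\delta)v}\cdot\mathrm{poly}$ time. ∎

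## 7 Conclusion and Future Work

The unknown ratio $|S^*|/|T^*|$ costs little at constant accuracy. At high accuracy it separates the directed problem from the undirected one in communication and, on weighted graphs, in running time under the stated hypotheses. A random edge order does not remove this cost.

Three questions remain. (1) Our time bounds need weights. Can the exact problem on unweighted graphs be solved in almost-linear time? (2) Theorem 4.2 is tight for exact computation, but we have no matching upper bound for intermediate $\varepsilon$. Do $\tilde O(1/\sqrt\varepsilon)$ semi-streaming passes suffice? (3) What is the right exponent for edge-weighted graphs? We do not know whether $6/5$ can be raised under the OV hypothesis.
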